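# Minimax Rates for Nonparametric Regression with Validation Data under Almost Every Hölder Measurement Error Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonparametric regression on $d$ mismeasured and $p$ error-free covariates. A primary sample of size $N$ contains the response and $e\le d$ surrogates, and a validation sample of at least proportional size contains the true covariates. Existing rates for this problem assume the degree of ill-posedness; we determine it. Let the regression function lie in a Sobolev ball of order $s>(d+p)/2$, and let the covariates and surrogates have a positive density on a cube that is Hölder of non-integer order $\alpha$. For $e\ge1$, no such density allows a rate faster than $N^{-s/(2s+2\alpha\theta+2d+p)}$, where $\theta=(d+p)/(e+p)$. For almost every density, in the sense of prevalence, one estimator that uses no knowledge of the density attains this rate up to an arbitrarily slowly diverging factor. With no surrogate and $p\ge1$, the regression function is identified for almost every density if $s>\alpha$, and for none if $s<\alpha$. We find the minimax exponent in this case too. Exact rates are also obtained for densities generated by Matérn fields, provided that there is a surrogate or $s$ is large enough.

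## Keywords

Ill-Posed Inverse Problem, Measurement Errors, Minimax Rate, Prevalence, Validation Data

## 1. Introduction

Consider a scalar response that follows the model

$$Y=g(X,Z)+\varepsilon,\qquad E(\varepsilon\mid W,Z)=0, \tag{1}$$

where $Z\in[0,1]^p$ is recorded exactly and $X\in[0,1]^d$ is seen only through a surrogate $W\in[0,1]^e$. A primary sample gives $N$ copies of $(Y,W,Z)$, and an independent validation sample gives $n$ copies of $(X,W,Z)$. Thus $Y$ and $X$ are never observed together. The aim is to recover $g$ without modelling the joint density $f$ of $(X,W,Z)$, which we call the error law.

For additive errors of known distribution, optimal rates were found in [1] (see also [2]). Validation data were used for a scalar covariate in [3]. Yin and Liu [4] proposed a series estimator that allows several covariates, with $e=d$, and needs no error model. It solves an empirical version of

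$$Tg=m,\qquad (T\varphi)(w,z)=\int\varphi(x,z)f(x,w,z)\,\mathrm dx, \tag{2}$$

where $m$ is $E(Y\mid W,Z)$ times the density of $(W,Z)$.

This removes the error model from the estimator, but not from its theory. The rates in [4] depend on a measure of ill-posedness whose order is assumed, and the proof takes the chosen basis to diagonalize $T$. Equation (2) also underlies nonparametric instrumental regression [5]-[10]. There, too, minimax rates are derived under link or source conditions that prescribe how strongly $T$ smooths. With error-free covariates, the recent upper and lower bounds of [10] do not match in general. Even the injectivity of $T$ cannot be tested [11]. Injectivity is known to be generic [12] [13], but, as [13] notes, this says nothing about the strength of identification. So a basic question remains: how well can $g$ be estimated when the error law really has no structure?

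In this article, we answer the question for almost every positive density in a Hölder space of non-integer order $\alpha$. We take $g$ in a Sobolev ball of order $s>(d+p)/2$ and $n$ at least proportional to $N$. For $1\le e\le d$, the minimax rate is

$$N^{-s/(2s+2a+d+p)},\qquad a=\frac d2+\alpha\,\frac{d+p}{e+p}. \tag{3}$$

The lower bound holds for every such law, even if it is known. The upper bound holds for almost every law, up to an arbitrarily slowly diverging factor. Having fewer surrogates than mismeasured covariates therefore changes the exponent but does not prevent polynomial rates.

We also treat $e=0$ with $p\ge1$, where $g$ is only partially identified in the absence of smoothness [14]. Here $g$ is identified for almost every law if $s>\alpha$ and for none if $s<\alpha$, and we obtain the minimax exponent for all $s>\alpha$. Parallel results are proved for laws generated by Matérn fields. To our knowledge, these are the first minimax rates for (2) that hold for almost every law in a smoothness class.

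Several ideas come from earlier work. The lower bound adapts classical estimates of singular numbers [15]. Random perturbations give quantitative injectivity in [16] [17], and our Lemma 4 is a variant of the net argument for shifted tall random matrices (see [18]). Roughness is known to identify a regression slope under spatial confounding [19], and finitely many coefficient functions in rough path theory [20]. Minimizing the largest residual over many scales goes back to Nemirovski [21].

Section 2 constructs the estimator and a confidence set, and Section 3 states the results. Section 4 evaluates the rates in examples, and Section 5 discusses their scope. All theorems are proved in the **Appendix**.

## 2. Methodology

Write $V=(W,Z)$, $\nu=e+p$ and $N_*=\min(n,N)$. We assume $d\ge1$, $0\le e\le d$ and $\nu\ge1$. The primary data are $\{(Y_i,V_i)\}_{i=1}^N$ and the validation data are $\{(X_i,V_i)\}_{i=N+1}^{N+n}$.

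Let $\|\cdot\|$ be the Lebesgue $L_2$ norm and $|\cdot|$ the Euclidean norm. Let $\|\cdot\|_s$ and $|\cdot|_s$ be the norm and seminorm of the Sobolev space $\mathcal W_2^s$ (Sobolev–Slobodeckij if $s$ is not an integer). For $s>(d+p)/2$, define

$$\mathcal H_s=\{\varphi\in\mathcal W_2^s([0,1]^{d+p}):\|\varphi\|_s\le1\},$$

and let $K$ be a constant such that $\|\varphi\|_\infty\le K\|\varphi\|_s$.

An *$\ell$-cell* is a cube of side $1/\ell$ in the regular partition of a unit cube. Let $P_\kappa$ be the Legendre polynomial of degree $\kappa$ on $[0,1)$, normalized by $\|P_\kappa\|_\infty=1$ and extended periodically. Let $\mathcal J$ be the set of triples $j=(\ell,L,\kappa)$ in which $\ell\le L$ are powers of two, $\kappa\ge0$ is an integer, and

$$\ell^\nu\le N_*,\qquad \log_2(L/\ell)\le\ell^{1/4},\qquad \kappa\le\ell^{1/4}.$$

For each $\ell$-cell $Q\subset[0,1]^\nu$, put

$$\psi_{jQ}(v)=P_\kappa(Lv_1)\,1_Q(v). \tag{4}$$

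Here $v_1$ is a coordinate of $w$ if $e\ge1$, and of $z$ if $e=0$. Define the vectors

$$\hat m_j=\Big(\frac1N\sum_{i=1}^NY_i\psi_{jQ}(V_i)\Big)_Q,\qquad \hat T_j\varphi=\Big(\frac1n\sum_{i=N+1}^{N+n}\varphi(X_i,Z_i)\psi_{jQ}(V_i)\Big)_Q. \tag{5}$$

Their expectations are $T_jg$ and $T_j\varphi$, where $T_j\varphi=(\int\psi_{jQ}\,T\varphi)_Q$. The estimator is

$$\hat g=\arg\min_{\varphi\in\mathcal H_s}\ \max_{j\in\mathcal J}\,|\hat T_j\varphi-\hat m_j|, \tag{6}$$

with ties resolved by taking the minimizer of least Sobolev norm.

**Remark 1.** *The criterion depends on $\varphi$ only through its values at the validation points. Hence $\hat g$ is a combination of $n$ reproducing kernels of $\mathcal W_2^s$, and (6) is a finite convex program. It uses $\mathcal H_s$, but no bandwidth, truncation point or property of $f$.*

If an upper bound $\bar f$ for $f$ is available, then for $0<\tau<1$ we also define

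$$\hat{\mathcal C}=\Big\{\varphi\in\mathcal H_s:\max_{j\in\mathcal J}|\hat T_j\varphi-\hat m_j|\le\frac{\delta}{\sqrt\tau}\Big\},\qquad \delta=\frac{3\bar f^{1/4}(1+2K)}{\sqrt{N_*}}. \tag{7}$$

## 3. Theoretical Properties

The following conditions are in force throughout.

A1. Each sample is i.i.d., the samples are independent, and $(X,V)$ has the same bounded density $f$ in both.

A2. $E(\varepsilon\mid V)=0$ and $E(\varepsilon^2\mid V)\le1$.

A3. $g\in\mathcal H_s$ with $s>(d+p)/2$.

For a given $f$, let $\mathcal R(\tilde g,f)$ be the supremum of $E\|\tilde g-g\|^2$ over all distributions satisfying A1-A3. Let $\mathcal R_N(f)$ be its infimum over all estimators $\tilde g$, including those that know $f$. We say that $g$ is *identified* if $T$ is injective on $\mathcal W_2^s$. Put

$$\rho_N(a)=N^{-s/(2s+2a+d+p)},\qquad \theta_0=\frac{d+p}{e+p}.$$

First, we consider Hölder laws.

B1. $f$ is strictly positive and belongs to $C^\alpha([0,1]^{d+\nu})$, where $\alpha>0$ is not an integer.

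B2. Either $e\ge1$ or $s>\alpha$.

Under B2, define

$$a=\frac d2+\alpha\theta,\qquad \theta=\begin{cases}\theta_0,&e\ge1,\\[2pt] \max\Big\{\theta_0,\ \dfrac{s+d/2}{s-\alpha}\Big\},&e=0.\end{cases} \tag{8}$$

**Theorem 1.** *For every $f$ satisfying B1, the following statements hold.*

(i) *Under B2, there is $c>0$ such that $\mathcal R_N(f)\ge c\rho_N^2(a)$ for all large $N$.*

(ii) *If $e=0$ and $s<\alpha$, then $g$ is not identified and $\mathcal R_N(f)$ is bounded away from zero.*

We use "almost every" in the sense of prevalence [22]. The densities satisfying B1 form an open subset of the hyperplane $\{f\in C^\alpha:\int f=1\}$. A subset of this hyperplane is *null* if it lies in a Borel set $\mathcal N$ with the following property: some random function $\Xi$, with $\int\Xi=0$ and compactly supported law in $C^\alpha$, satisfies $\Pr(f_0+\Xi\in\mathcal N)=0$ for every $f_0$. In finite dimensions this notion reduces to Lebesgue measure zero. Countable unions of null sets are null.

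**Theorem 2.** *Assume B2, and let $\omega\ge1$ be any nondecreasing function tending to infinity.*

(i) *For almost every $f$ satisfying B1, $g$ is identified and there is $C<\infty$ such that, for all large $N_*$,*

$$\mathcal R(\hat g,f)\le C\,\omega^2(N_*)\,\rho_{N_*}^2(a). \tag{9}$$

(ii) *There is an explicit random function $\Xi$, bounded in $C^\alpha$, with the following property. For every $f_0$ satisfying B1 and every small enough $\eta>0$, the function $f=f_0+\eta\Xi$ is a positive density, and almost surely (9) holds with $\omega=1$.*

Part (ii) says that every law satisfying B1, however badly ill-posed, is made as informative as its smoothness class allows by an arbitrarily small random perturbation. Taking $\omega(N)=1+\log N$ in part (i) gives the next result.

**Corollary 1.** *Assume B2 and $\liminf n/N>0$. For almost every $f$ satisfying B1, both $\mathcal R_N(f)$ and $\mathcal R(\hat g,f)$ equal $\rho_N^2(a)N^{o(1)}$. In the setting of [4], where $e=d$, the rate is $N^{-s/(2s+2\alpha+2d+p)+o(1)}$.*

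**Remark 2.** *Theorem 2 cannot be obtained by verifying the usual link condition. Let $p=0$, and let $\|\cdot\|_{-b}$ be the norm dual to $\|\cdot\|_b$. For almost every $f$, there is no $b>0$ such that $\|Th\|\asymp\|h\|_{-b}$.*

*Indeed, the lower inequality forces $b\ge a$, by (11) and (12) below. The upper inequality gives $|\int hf_X|=|\int Th|\le C\|h\|_{-b}$, so the marginal density $f_X$ lies in $\mathcal W_2^a$. Since $a>\alpha$, this restricts $f$ to a proper Borel affine subspace. Such a subspace is null, because lines in some fixed direction meet it at most once.*

Next, we consider a more familiar model of an unstructured law.

C1. $G$ is a centered stationary Gaussian field on $\mathbb R^{d+\nu}$ whose spectral density lies between two positive multiples of $(1+|\zeta|^2)^{-t}$, where $t=r+\nu/2$ and $r>d/2$. An example is the Matérn field of smoothness $r-d/2$.

C2. $f_0$ is a positive $C^\infty$ density on the closed unit cube, and $f$ is proportional to $f_0+G$. The field is conditioned on the event that $f_0+G>0$ on the cube, which has positive probability.

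**Theorem 3.** *Under C1-C2, the following statements hold for almost every realization of $f$.*

(i) *If $e\ge1$ or $s\ge r(d+p)/d$, then $g$ is identified and, for large sample sizes,*

$$\mathcal R_N(f)\ge c\rho_N^2(r\theta_0),\qquad \mathcal R(\hat g,f)\le C\rho_{N_*}^2(r\theta_0).$$

(ii) *If $e=0$, then $g$ is identified when $s>r$ and is not identified when $s<r$. When $r<s<r(d+p)/d$, we have $\mathcal R(\hat g,f)\le CN_*^{-2(s-r)/(2s+p)}$ for large $N_*$.*

We do not claim that the last bound is optimal.

For these laws, the moments $\int\varphi(x)f(x,\cdot)\,\mathrm dx$ have Sobolev smoothness of every order below $r$, so $r$ plays the role that it has in [4]. For $e=d$ and $p=0$, the minimax rate is $N^{-s/(2s+2r+d)}$. The faster rate $N^{-s/(2r+d)}$, which [4] derives from an assumed order of ill-posedness, is therefore not attainable over $\mathcal H_s$ for these laws.

Inference does not require a belief that $f$ is typical.

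**Corollary 2.** *For every $f\le\bar f$ and all $n,N$, we have $\Pr(g\in\hat{\mathcal C})\ge1-\tau$. Moreover, $\hat g$ is consistent whenever $g$ is identified. Each upper bound in Theorems 2 and 3 also holds for $E\sup_{\varphi\in\hat{\mathcal C}}\|\varphi-g\|^2$, with a different constant.*

**Remark 3.** *The results carry over to instrumental regression, where one sample of $(Y,X,V)$ is observed and $X$ is endogenous. The upper bounds never use independence between the two samples. For the lower bounds, take $Y=E\{g(X,Z)\mid V\}+N(0,1/2)$ in Lemma 1; the same divergence bound holds.*

## 4. Numerical Properties

This section evaluates the exponents given by the theorems. No simulation is reported.

**Example 1:** Take $s=2$ and $n=N$. **Table 1** gives the exponent $b$ in the rate $N^{-b}$ for almost every law in $C^{1/2}$, and for Matérn laws of smoothness $1/2$. The last column is the usual exponent when $(Y,X,Z)$ is observed.

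**Table 1.** Minimax exponents for $s=2$.

| $(d,e,p)$ | Setting | Hölder | Matérn | No error |
|---|---|---|---|---|
| $(1,1,0)$ | One covariate, one surrogate | 2/7 | 2/7 | 2/5 |
| $(1,1,1)$ | An error-free covariate added | 1/4 | 1/4 | 1/3 |
| $(2,1,0)$ | Two covariates, one surrogate | 1/5 | 1/6 | 1/3 |
| $(1,0,1)$ | No surrogate | 2/9 | 1/5 | 1/3 |

**Example 2:** Suppose that the error is differential, so that $E(Y\mid X,W)=g(X,W)$ may depend on both scalar arguments. Relabelling $W$ as $Z$ gives the last row of **Table 1**. For almost every law in $C^{1/2}$, the whole surface $g\in\mathcal H_2$ can be estimated with exponent $2/9$ from external validation data. Assuming nondifferential error improves the exponent only to $2/7$.

## 5. Discussion

For almost every Hölder error law, the difficulty of regression with validation data is fixed by smoothness and dimension alone. When $n$ is proportional to $N$, knowing the law does not improve the exponent.

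These results have limits. Their constants depend on $f$, and particular laws can be much worse; infinitely smooth laws belong to the exceptional set. The confidence set (7) remains valid for such laws, but may be large. We have not treated $s\le(d+p)/2$, $e>d$, or the boundary cases $s=\alpha$ and $s=r$ when $e=0$. Nor have we proved optimality when $n/N\to0$, or in the intermediate range of Theorem 3(ii).

## Appendix

Below, $k$, $\ell$ and $L$ are powers of two unless stated otherwise. Constants $c,C$ do not depend on them or on the sample sizes. The letters $I$, $R$ and $Q$ denote cells in $x$, $z$ and $v$, respectively. If $p=0$, there is a single $R$ and functions of $z$ are constants. Bump functions on a unit cube are extended periodically.

Let $\sigma=\lceil s\rceil-1$, and let $\mathcal P$ be the space of polynomials in $(x,z)$ of degree at most $\sigma$. Fix an integer $\kappa>s+\alpha$ for Theorems 1 and 2, and $\kappa>s+t$ for Theorem 3. We use two standard facts.

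(F1) On a unit cube, let $\Pi$ be the $L_2$ projection onto polynomials of a fixed degree that is at least $\lceil b\rceil-1$. Then $\|h-\Pi h\|_b\le C|h|_b$ [23]. Squared seminorms are superadditive over cells, so the cellwise projection on $L$-cells has $L_2$ error at most $CL^{-b}\|h\|_b$.

(F2) A $b$-Lipschitz function of a standard Gaussian vector has variance at most $b^2$. It deviates from its mean by $u$ in a given direction with probability at most $\exp\{-u^2/(2b^2)\}$ [24]. The same holds for independent uniform variables on $[-1,1]$, which are 1-Lipschitz images of Gaussian ones. It also holds for the norm of a centered Gaussian element of a Hilbert space, with $b^2$ the largest variance of a unit linear functional.

### Proof of Theorem 1

**Lemma 1.** *Let $f$ be positive and continuous, and let $a>0$. Suppose that for all large $k$ there are $u_1,\dots,u_q$, with $q\asymp k^{d+p}$, such that $\|\sum y_iu_i\|\ge|y|$ for all $y\in\mathbb R^q$ and*

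$$\sum_{i=1}^q\big\{k^{-2s}\|u_i\|_s^2+k^{2a}\|Tu_i\|^2\big\}\le Cq. \tag{10}$$

*Then $\mathcal R_N(f)\ge c\rho_N^2(a)$ for all large $N$.*

**Proof.** For $h=\sum y_iu_i$, the quadratic form $y\mapsto k^{-2s}\|h\|_s^2+k^{2a}\|Th\|^2$ has trace at most $Cq$. At least half of its eigenvalues are therefore at most $2C$. This gives a subspace of dimension $q'\ge q/2$ on which

$$\|h\|_s\le Ck^s\|h\|,\qquad \|Th\|\le Ck^{-a}\|h\|. \tag{11}$$

Take an $L_2$-orthonormal basis $(h_i)$ of this subspace. For $\epsilon\in\{-1,1\}^{q'}$, put $g_\epsilon=c_1k^{-s}q'^{-1/2}\sum\epsilon_ih_i$. If $c_1$ is small, then $g_\epsilon\in\mathcal H_s$ and $\|g_\epsilon\|_\infty\le1/2$.

Let $Y\in\{-1,1\}$ satisfy $E(Y\mid X,V)=g_\epsilon(X,Z)$. Then A2 holds and $E(Y\mid V)=Tg_\epsilon/f_V$, where the density $f_V$ of $V$ is bounded away from zero. The law of the validation sample does not depend on $\epsilon$. When one sign is changed, the Kullback–Leibler divergence between the primary samples is at most $CNc_1^2k^{-2s-2a}/q'$. This is at most $1$ if $k\asymp N^{1/(2s+2a+d+p)}$ and $c_1$ is small. Assouad's lemma [25, Theorem 2.12] then bounds the risk below by a multiple of the squared edge length times $q'$, that is, by $ck^{-2s}$. □

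Choose $\phi\in C_c^\infty((0,1)^d)$ and $\chi\in C_c^\infty((0,1)^p)$ of unit norm, with $\phi$ orthogonal to the polynomials of degree below $\kappa$. For $k$-cells $I$ and $R$, put

$$\phi_I(x)=k^{d/2}\phi(kx)1_I(x),\qquad \chi_R(z)=k^{p/2}\chi(kz)1_R(z),\qquad F_I(v)=\int\phi_I(x)f(x,v)\,\mathrm dx.$$

The $k^{d+p}$ functions $\phi_I\chi_R$ are orthonormal, and $T(\phi_I\chi_R)=\chi_RF_I$. On their span,

$$\|h\|_b\le Ck^b\|h\|\quad\text{for each fixed } b\ge0. \tag{12}$$

This follows from the disjoint supports for integer $b$, and by interpolation otherwise. Let $\Pi_L'$ be the projection onto piecewise polynomials of degree below $\kappa$ on the $L$-cells of $[0,1]^\nu$.

**Lemma 2.** *Let $f$ be positive and continuous. Let $L$ be the largest power of two not exceeding $c_0k^{\theta_0}$, where $c_0>0$ is a small enough constant. If, for all large $k$,*

$$k^{-d}\sum_I\|F_I-\Pi_L'F_I\|^2\le Ck^{-2a}, \tag{13}$$

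*then $\mathcal R_N(f)\ge c\rho_N^2(a)$ for all large $N$.*

**Proof.** Define $T'$ on the span above by $T'(\phi_I\chi_R)=\chi_R\Pi_L'F_I$. Its range is spanned by products of $\chi_R$ with a polynomial on one $L$-cell. Hence its rank is at most $CL^e\max(L,k)^p$.

If $e\ge1$, we use $\max(L,k)\le k^{\theta_0}$. If $e=0$, then $\theta_0>1$, so $\max(L,k)=L$ for large $k$. In both cases the rank is at most $Cc_0k^{d+p}\le k^{d+p}/2$.

Let $(u_i)$ be an orthonormal basis of the kernel of $T'$. Since $\sum_R\chi_R^2\le Ck^p$,

$$\sum_i\|Tu_i\|^2\le\|T-T'\|_{HS}^2\le Ck^p\sum_I\|F_I-\Pi_L'F_I\|^2\le Ck^{d+p-2a},$$

where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. Together with (12), this gives (10). □

**Proof of Theorem 1.** Under B1, $\|F_I\|_{C^\alpha}\le C\int|\phi_I|\le Ck^{-d/2}$. Hence $\|F_I-\Pi_L'F_I\|\le Ck^{-d/2}L^{-\alpha}$, and Lemma 2 applies with $a=d/2+\alpha\theta_0$.

To finish part (i), let $e=0$ and $\theta=(s+d/2)/(s-\alpha)$. Define $y_{IR}=\chi_RF_I/f_Z$, extended by zero to $\mathbb R^p$.

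The conditional density $f/f_Z$ is in $C^\alpha$, and $\phi_I$ annihilates its Taylor polynomial on $I\times R$. Rescaling this cell to the unit cube shows that

$$y_{IR}(z)=k^{(p-d)/2-\alpha}\,y^0\{k(z-z_R)\},$$

where $z_R$ is the lower corner of $R$, and $y^0$ is supported in $[0,1]^p$ with $\|y^0\|_{C^\alpha}\le C$. Let $\mathcal L_u$ be the Fourier cut-off at radius $u$. Such a function satisfies $\|y^0-\mathcal L_uy^0\|\le Cu^{-\alpha}$ for all $u>0$. Therefore

$$\|y_{IR}\|\le Ck^{-d/2},\qquad \|y_{IR}-\mathcal L_uy_{IR}\|\le Ck^{-d/2}u^{-\alpha}.$$

Take $u=k^\theta$. Summing over dyadic frequency shells and using $s>\alpha$, we obtain $\|\mathcal L_uy_{IR}\|_s\le Ck^{-d/2}u^{s-\alpha}=Ck^s$.

Now set $u_{IR}=\phi_I\chi_R-\mathcal L_uy_{IR}$ on the cube. Then $\|u_{IR}\|_s\le Ck^s$, and

$$\|Tu_{IR}\|=\|f_Z\,(y_{IR}-\mathcal L_uy_{IR})\|\le Ck^{-d/2-\alpha\theta}.$$

Since $\int\phi=0$, functions of $z$ are orthogonal to every $\phi_I\chi_R$. The $u_{IR}$ thus satisfy all the conditions of Lemma 1.

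For part (ii), consider

$$h(x,z)=\phi(x)f_Z(z)-\int\phi(x')f(x',z)\,\mathrm dx'. \tag{14}$$

This function is nonzero, belongs to $C^\alpha\subset\mathcal W_2^s$, and satisfies $Th=0$. With the binary response of Lemma 1, the zero function and a small multiple of $h$ give the same law of the data. □

### Proof of Theorem 2

Let $\|\cdot\|_{op}$ denote an operator norm, taken on $\mathcal W_2^s$ for $\hat T_j-T_j$. Define

$$\Delta=\max_{j\in\mathcal J}|\hat m_j-T_jg|+\max_{j\in\mathcal J}\|\hat T_j-T_j\|_{op}.$$

The criterion in (6) is at most $\Delta$ at $\varphi=g$. Hence, by the triangle inequality,

$$\max_{j\in\mathcal J}|T_j(\hat g-g)|\le2\Delta. \tag{15}$$

**Lemma 3.** *If $f\le\bar f$, then $E\Delta^2\le\delta^2$, with $\delta$ as in (7).*

**Proof.** Let $\zeta$ be a random element of a Hilbert space with $E(\|\zeta\|^2\mid V)\le b^2$. Put $U_j=(\zeta\psi_{jQ}(V))_Q$, so that $\|U_j\|\le\|\zeta\|$. For $N$ i.i.d. copies, write

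$$\Big\|\sum_i(U_{ji}-EU_j)\Big\|^2=\sum_i\|U_{ji}-EU_j\|^2+\Gamma_j,$$

where $\Gamma_j$ collects the off-diagonal terms. The first sum is at most $2\sum_i(\|\zeta_i\|^2+b^2)$ for all $j$ simultaneously, and this bound has mean at most $4Nb^2$.

The covariance operator of $U_j$ is dominated by its second moment operator. Also, two independent copies $U_j,U_j'$ are orthogonal unless $V$ and $V'$ lie in the same $\ell$-cell. Hence

$$E\Gamma_j^2\le2N^2E\langle U_j,U_j'\rangle^2\le2N^2b^4\bar f\ell^{-\nu}.$$

Since $\sum_j\ell^{-\nu}\le\sum_{i\ge0}(1+2^{i/4})^22^{-i}<11$, we get $E\max_j|\Gamma_j|\le5Nb^2\bar f^{1/2}$. As $\bar f\ge1$, the largest squared norm of the centered averages has mean at most $9b^2\bar f^{1/2}/N$.

Apply this to $\zeta=Y$, with $b=1+K$. Apply it again, with $n$ copies and $b=K$, to the representer in $\mathcal W_2^s$ of evaluation at $(X,Z)$. This second application bounds the Hilbert–Schmidt norms of $\hat T_j-T_j$. Minkowski's inequality completes the proof. □

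The next lemma shows that a tall random operator stays invertible on a subspace after an arbitrary shift.

**Lemma 4.** *Let $H$ be a separable Hilbert space and $\mathcal E$ a subspace of dimension at most $q$. Let $S_1,\dots,S_M:H\to\mathbb R^q$ satisfy*

$$\|S_i\|_{op}\le C_1,\qquad M^{-1}\sum_i|S_ih|^2\ge c_1^2\|h\|_H^2\quad(h\in\mathcal E).$$

*Put $Bh=M^{-1/2}(\langle\xi_i,S_ih\rangle)_{i\le M}$, where the entries of the vectors $\xi_i$ are i.i.d., either standard normal or uniform on $[-1,1]$. Let $A=A_1+A_2:H\to\mathbb R^M$ be fixed, with $\operatorname{rank}A_1\le q$ and $\|A_2\|_{op}\le\Lambda$.*

*There are constants $c,C$, depending only on $c_1$ and $C_1$, such that the following holds. If $M\ge Cq$, then with probability at least $1-C\exp(-cM)$,*

$$\|h\|_H\le C\{|(A+B)(h+u)|+(1+\Lambda)\|u\|_H\}\quad\text{for all }h\in\mathcal E,\ u\in H.$$

**Proof.** For a unit vector $y\in\mathbb R^M$, we have $B^*y=M^{-1/2}\sum y_iS_i^*\xi_i$. Thus $E\|B^*y\|_H^2\le C_1^2q/M\le C_1^2$, and $\|B^*y\|_H$ is $C_1M^{-1/2}$-Lipschitz in $\xi$. By (F2), it exceeds $5C_1$ with probability at most $\exp(-8M)$. A $1/2$-net of the unit sphere with at most $5^M$ points gives

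$$\Pr(\|B\|_{op}>10C_1)\le\exp(-M). \tag{16}$$

Let $\Omega$ be the orthogonal projection onto the complement of $A\mathcal E+\operatorname{range}A_1$. It is deterministic, and $\sum_i(1-\Omega_{ii})\le2q$. For a unit $h\in\mathcal E$, the coordinates of $Bh$ are independent and centered. Therefore

$$E|\Omega Bh|^2\ge\frac1{3M}\sum_i\Omega_{ii}|S_ih|^2\ge\frac13\Big(c_1^2-\frac{2C_1^2q}M\Big).$$

The function $|\Omega Bh|$ is $C_1M^{-1/2}$-Lipschitz in $\xi$. If $M/q$ is large enough, (F2) first gives $E|\Omega Bh|\ge c_1/2$, and then

$$\Pr(|\Omega Bh|<c_1/4)\le\exp\{-c_1^2M/(32C_1^2)\}.$$

The unit sphere of $\mathcal E$ has a $c_1/(80C_1)$-net with at most $(1+160C_1/c_1)^q$ points. A union bound and (16) show that, with the stated probability, $|\Omega Bh|\ge c_1\|h\|_H/8$ for all $h\in\mathcal E$. The result follows from the identity

$$\Omega(A+B)(h+u)=\Omega Bh+\Omega Bu+\Omega A_2u.\qquad □$$

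We now construct the perturbation. Choose a nonzero $b_0\in C_c^\infty((0,1)^d)$ with $b_0\ge0$, and put $b_\gamma(x)=x^\gamma b_0(x)$ for multi-indices of order at most $\sigma$. Choose $\beta\in C_c^\infty((0,1)^\nu)$ with $\int\beta=0$ and $\int\beta(v)P_\kappa(v_1)\,\mathrm dv=1$. For $k\le\ell\le L$, define the smooth function

$$\Xi_{k\ell L}(x,v)=\sum_{I,\gamma,Q}\xi_{I\gamma Q}\,b_\gamma(kx)\,\beta(Lv)\,1_I(x)1_Q(v). \tag{17}$$

Here $I$ runs over $k$-cells, $Q$ runs over $\ell$-cells, and the coefficients are as in Lemma 4.

Fix a $k$-cell $R$. There are $M=\ell^\nu/k^p$ cells $Q$ in $[0,1]^e\times R$. For a function $h$ on $[0,1]^d\times R$, let $h_I$ be its restriction to $I\times R$, rescaled to the unit cube. Let $H_R$ be the Hilbert space with norm

$$\|h\|_{H_R}^2=k^{-d}\sum_I\|h_I\|_s^2.$$

Let $\mathcal E$ be the subspace on which every $h_I\in\mathcal P$. Its dimension is $q=k^d\dim\mathcal P$.

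Write $\Pi_L$ for the cellwise projection onto $\mathcal P$ on the $L$-cells of $[0,1]^{d+p}$. Put $h^\circ=h$ if $e\ge1$, and $h^\circ=\Pi_Lh$ if $e=0$. Then $h^\circ=h$ on $\mathcal E$, and Sobolev embedding gives

$$\sup_{I\times R}|h^\circ|\le C\|h_I\|_s. \tag{18}$$

On each $L$-cell, $h^\circ$ is a polynomial of degree at most $\sigma$ in $v_1$. Consequently:

(O) As a function of $v_1$ on any $L$-cell, $h^\circ(x,z)P_\kappa(Lv_1)$ is orthogonal to the polynomials of degree below $\kappa-\sigma$.

For a bounded function $f$, not necessarily a density, define

$$D_Q(f,h)=\ell^\nu\int_Q\int h^\circ(x,z)f(x,v)P_\kappa(Lv_1)\,\mathrm dx\,\mathrm dv=\ell^\nu(T_jh^\circ)_Q,\qquad j=(\ell,L,\kappa).$$

Taylor expansion of $f$ in $v_1$, together with (O) and (18), gives

$$|D_Q(f,h)|\le C\|f\|_{C^b}L^{-b}\|h\|_{H_R}\qquad(0<b<\kappa-\sigma). \tag{19}$$

**Lemma 5.** *There is a constant $C_0\ge1$ with the following property. Let $L\ge\ell\ge C_0k^{\theta_0}$, and let $f=f_*+\lambda\Xi_{k\ell L}$, where $f_*$ is fixed and bounded and $\lambda>0$. Suppose that, for each $R$, the operator*

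$$A_Rh=\lambda^{-1}k^{d/2}M^{-1/2}\big(D_Q(f_*,h)\big)_{Q\subset[0,1]^e\times R}$$

*on $H_R$ is within distance $\Lambda$, in operator norm, of an operator of rank at most $q$. Then, with probability at least $1-Ck^p\exp(-ck^d)$, every $h\in\mathcal W_2^s$ satisfies*

$$\|h\|\le C(1+\Lambda)k^{-s}\|h\|_s+\frac{Ck^{d/2}}{\lambda}\Big\{\ell^{\nu/2}|T_jh|+1_{\{e=0\}}\|f\|_\infty L^{-s}\|h\|_s\Big\}. \tag{20}$$

**Proof.** Fix $R$. Define $S_Qh$ to be the vector with coordinates

$$(S_Qh)_{I\gamma}=k^{-d/2}\operatorname{ave}_{I\times Q}\{h^\circ(x,z)\,b_\gamma(kx)\,\beta(Lv)\,P_\kappa(Lv_1)\},$$

where ave denotes the Lebesgue average. There are at most $q$ coordinates. We have $D_Q(\Xi_{k\ell L},h)=k^{-d/2}\langle\xi_Q,S_Qh\rangle$, and $\|S_Q\|_{op}\le C_1$ by (18).

Let $h\in\mathcal E$. In rescaled coordinates, $z$ varies by at most $\sqrt p\,k/\ell\le\sqrt p/C_0$ within $Q$. Also, $\beta(Lv)P_\kappa(Lv_1)$ has average one on $Q$. Hence, for every $z$ in the rescaled range of $Q$,

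$$k^{d/2}(S_Qh)_{I\gamma}=\int h_I(x,z)b_\gamma(x)\,\mathrm dx+O(\|h_I\|_s/C_0).$$

Square the main term, sum over $\gamma$, and average over $z$ and $Q$. The result is

$$\sum_\gamma\int\Big\{\int h_I(x,z)b_\gamma(x)\,\mathrm dx\Big\}^2\mathrm dz.$$

This quadratic form is positive definite on $\mathcal P$: if it vanishes, then $\iint h_I^2b_0=0$. So for large $C_0$ we have $M^{-1}\sum_Q|S_Qh|^2\ge c_1^2\|h\|_{H_R}^2$, where $c_1$ and $C_1$ do not depend on $C_0$.

Since $M\ge C_0k^d$, Lemma 4 applies once $C_0$ is large enough. A union bound over the $k^p$ cells $R$ gives the stated probability. On the resulting event, use the decomposition $h=\Pi_kh+(h-\Pi_kh)$ to obtain, for every $R$,

$$\|h\|_{H_R}^2\le C\lambda^{-2}k^dM^{-1}\sum_QD_Q(f,h)^2+C(1+\Lambda)^2\|h-\Pi_kh\|_{H_R}^2.$$

Now average over $R$. The left side is at least $\|h\|^2$. By (F1) and scaling, the average of $\|h-\Pi_kh\|_{H_R}^2$ is at most $Ck^{-2s}\|h\|_s^2$. The average of $M^{-1}\sum_QD_Q(f,h)^2$ equals $\ell^\nu|T_jh^\circ|^2$. Finally, the Cauchy–Schwarz inequality and (F1) give

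$$\ell^{\nu/2}|T_j(h-h^\circ)|\le\|f\|_\infty\|h-h^\circ\|\le C1_{\{e=0\}}\|f\|_\infty L^{-s}\|h\|_s.$$

These bounds prove (20). □

**Proof of Theorem 2.** Let $\ell_k$ and $L_k$ be the smallest powers of two that are at least $C_0k^{\theta_0}$ and $C_0k^\theta$, respectively. Put $j_k=(\ell_k,L_k,\kappa)$. Given a nonincreasing sequence $\eta_k\in(0,1]$, define

$$\Xi=\sum_{k=1,2,4,\dots}\eta_kL_k^{-\alpha}\,\Xi_{k\ell_kL_k},$$

with independent uniform coefficients. Then $\int\Xi=0$.

The derivatives of order $i$ of the $k$th term are bounded by $C\eta_kL_k^{i-\alpha}$, and $L_{2k}\ge2L_k$. To bound an increment between two points, split the series where $1/L_k$ equals their distance. Because $\alpha$ is not an integer, both parts are geometric sums. It follows that any subseries over $k\ge k_0$ has $C^\alpha$ norm at most $C\eta_{k_0}$.

Fix any $f_0\in C^\alpha$ and put $f=f_0+\Xi$. Fix $k$, and condition on all the other terms of the series. Then $f=f_*+\lambda\Xi_{k\ell_kL_k}$, with $\lambda=\eta_kL_k^{-\alpha}$ and $\|f_*\|_{C^\alpha}\le C$.

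By (19), $\|A_R\|_{HS}\le Ck^{d/2}/\eta_k$. The $(q+1)$th singular value of $A_R$ is at most $\|A_R\|_{HS}/\sqrt q$, so Lemma 5 applies with $\Lambda=C/\eta_k$.

We have $k^{d/2}L_k^\alpha\ell_k^{\nu/2}\asymp k^{a+(d+p)/2}$. If $e=0$, then (8) also gives $k^{d/2}L_k^{\alpha-s}\le k^{-s}$. By the Borel–Cantelli lemma, almost surely, for all large $k$ and all $h\in\mathcal W_2^s$,

$$\|h\|\le C\eta_k^{-1}\big\{k^{-s}\|h\|_s+k^{a+(d+p)/2}|T_{j_k}h|\big\}. \tag{21}$$

Suppose that a density $f$ satisfies (21). Take $k\asymp N_*^{1/(2s+2a+d+p)}$. Then $j_k\in\mathcal J$ for large $N_*$, because $\ell_k^\nu\asymp k^{d+p}$ and $\log_2(L_k/\ell_k)=O(\log k)$. Apply (21) to $h=\hat g-g$, and use (15) and Lemma 3. This gives

$$\mathcal R(\hat g,f)\le C\eta_k^{-2}\rho_{N_*}^2(a).$$

Part (ii) follows by taking $\eta_k$ constant.

For part (i), take $\eta_k=1/\min\{\omega(k),1+\log k\}$. Then $\eta_k^{-1}\le\omega(N_*)$ for the chosen $k$, which gives (9). If $Th=0$, letting $k\to\infty$ in (21) shows that $h=0$.

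Since $\eta_k\to0$, the series converges in $C^\alpha$ uniformly in its coefficients. Thus $\Xi$ is a continuous image of a product of compact intervals, and its law has compact support. The set of $f$ satisfying (21) for some $C$ and all large $k$ is a countable union of closed sets. Its complement is therefore Borel, and we have shown that it is null. □

### Proof of Theorem 3

Normalizing $f$ only rescales $T$, and conditioning preserves almost sure statements. We may therefore work with $f=f_0+G$. For $\varphi$ supported in the cube, C1 gives

$$\operatorname{Var}\int G\varphi\asymp\|\varphi\|_{-t}^2,$$

where, in this proof, norms of order $\pm t$ are taken on the whole space.

*Upper bounds.* Take $L=\ell=\ell_k$, and use Gaussian coefficients in (17). A combination of the terms of (17) with coefficient vector $y$ has squared Sobolev norm of order $i$ at most $CL^{2i-\nu}k^{-d}|y|^2$. This is immediate for integer $i$, and follows for $i=t$ by interpolation. By duality,

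$$\operatorname{Var}\int\Xi_{k\ell L}\,\varphi\le CL^{2r}k^{-d}\|\varphi\|_{-t}^2.$$

Put $\lambda=c_2k^{d/2}L^{-r}$ with $c_2$ small. Then the covariance of $\lambda\Xi_{k\ell L}$ is dominated by that of $G$. So $G$ has the law of $G_*+\lambda\Xi_{k\ell L}$, where $G_*$ is an independent centered Gaussian field. The covariance of $G_*$ is also dominated by that of $G$, and in particular $G_*$ has a continuous version.

We bound $A_R$ for $f_*=f_0+G_*$. By (19) with $b=r$, the contribution of $f_0$ has operator norm at most $C$. Let $A_R^G$ be the contribution of $G_*$. For a unit vector $y$,

$$\langle y,A_R^Gh\rangle=\frac{L^r}{c_2\sqrt M}\int G_*\varphi,\qquad \varphi=L^\nu\sum_Qy_Q\,h^\circ(x,z)P_\kappa(Lv_1)1_Q(v).$$

By (O), we may subtract a piecewise polynomial in $v_1$ from any function tested against $\varphi$. Applying (F1) along $v_1$ then gives $\|\varphi\|_{-t}\le CL^{-t}\|\varphi\|$. Since $2t=2r+\nu$,

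$$\operatorname{Var}\langle y,A_R^Gh\rangle\le\frac CM\sum_Qy_Q^2\operatorname{ave}_{[0,1]^d\times Q}(h^\circ)^2. \tag{22}$$

By (18), this is at most $C\|h\|_{H_R}^2/M$. Again by (18), the functional $h\mapsto h^\circ(x,z)$ has squared norm at most $Ck^d$ on $H_R$. Summing (22) over an orthonormal basis of $H_R$ therefore gives

$$E\|(A_R^G)^*y\|_{H_R}^2\le Ck^d/M\le C.$$

The argument for (16) now shows that $\|A_R^G\|_{op}\le C$ with probability at least $1-\exp(-M)$.

Apply Lemma 5 conditionally on $G_*$, with $\Lambda=C$. The event (20) depends only on $f$, and its failure probabilities are summable in $k$. Hence, almost surely, for all large $k$ and all $h\in\mathcal W_2^s$,

$$\|h\|\le C\big\{k^{-s}+1_{\{e=0\}}L^{r-s}\big\}\|h\|_s+CL^{r+\nu/2}|T_jh|,\qquad L\asymp k^{\theta_0}. \tag{23}$$

Letting $k\to\infty$ proves identification when $e\ge1$ or $s>r$.

When $e=0$, the condition $s\ge r(d+p)/d$ is equivalent to $\theta_0(s-r)\ge s$. Thus, under the hypothesis of part (i), (23) is (21) with $a=r\theta_0$ and $\eta_k=1$, and the risk bound follows as before. In the remaining range, $L^{r-s}$ dominates $k^{-s}$. Choosing $L\asymp N_*^{1/(2s+p)}$ gives the risk bound in part (ii).

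*Lower bounds.* For any $\varphi$ supported in $[0,1]^d$ with $\|\varphi\|=1$, the field $v\mapsto\int\varphi(x)G(x,v)\,\mathrm dx$ is stationary. By Plancherel's identity, its spectral density is at most $C(1+|\zeta|^2)^{-t}$. Its $\mathcal W_2^b$ norm on the cube therefore has a finite second moment for every $b<r$. If $e=0$ and $s<r$, the function (14) thus belongs to $\mathcal W_2^s$ almost surely, and $g$ is not identified.

It remains to verify (13) with $a=r\theta_0$. Let $\Theta(f)$ be the square root of its left side, which is a seminorm in $f$. Smoothness gives $\Theta(f_0)\le CL^{-r}$. The projection $\Pi_L'$ approximates $v\mapsto\exp(\mathrm i\zeta^{\mathrm T}v)$ with $L_2$ error at most $C\min(1,|\zeta|/L)^\kappa$. Hence

$$E\Theta^2(G)\le C\int_{\mathbb R^\nu}\min(1,|\zeta|/L)^{2\kappa}(1+|\zeta|^2)^{-t}\,\mathrm d\zeta\le CL^{-2r}.$$

Bessel's inequality and (F1) give $\Theta(u)\le CL^{-t}\|u\|_t$. The Cameron–Martin norm of $G$ is equivalent to $\|\cdot\|_t$, so (F2) gives $\operatorname{Var}\Theta(G)\le CL^{-2r-\nu}$.

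By Chebyshev's inequality and the Borel–Cantelli lemma, $\Theta(f)\le CL^{-r}$ for all large $k$, almost surely. Since $L\asymp k^{\theta_0}$, Lemma 2 completes the proof. □

### Proof of Corollary 2

The criterion in (7) is at most $\Delta$ at $g$. Coverage therefore follows from Lemma 3 and Markov's inequality.

Every $\varphi\in\hat{\mathcal C}$ satisfies $\max_j|T_j(\varphi-g)|\le\Delta+\delta/\sqrt\tau$. Using this in place of (15) gives the bounds on the size of $\hat{\mathcal C}$.

Finally, suppose that $g$ is identified, and fix $\epsilon>0$. The set $\{h:\|h\|_s\le2,\ \|h\|\ge\epsilon\}$ is compact in $L_2$. The functions (4) with $\kappa=0$ are the indicators of dyadic cells, so each $h$ in this set has $T_jh\ne0$ for some $j=(\ell,\ell,0)$. By compactness, the maximum of $|T_jh|$ over finitely many such $j$ is bounded away from zero on the set. These indices belong to $\mathcal J$ for large $N_*$, so (15) and Lemma 3 give $\Pr(\|\hat g-g\|\ge\epsilon)\to0$. □
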